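\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pri}{\mathcal{P}}
\DeclareMathOperator{\TV}{TV}

\title{Correcting Score Errors with Stochasticity Alone:\\ a Feedback Control Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochasticity $\gamma$ of a diffusion sampler is usually a function of time, and its choice trades the correction of past errors against the amplification of current score errors. We ask how much of the error of a fixed score model can be removed through $\gamma$ alone. For functions of time, finding the best $\gamma$ is NP-hard, even for Gaussian targets and affine models. If $\gamma$ may depend on the trajectory, the trade-off disappears. For arbitrary data and any smooth confining model, a single window of noise, closed at a random time before the end of sampling, yields exactly the target distribution. Under a density-ratio condition, an explicit feedback makes every marginal exact. If $\gamma$ must stay in $[1-r,1+r]$ and only the score-matching loss $\Loss$ is controlled, the total variation error can be reduced from order $\sqrt{\Loss}$ to $3\Loss/r$, in any dimension, and the worst-case order $\min\{\sqrt{\Loss},\Loss/r\}$ is sharp. Finally, for bounded data in dimension $n$, one stochasticity per coordinate corrects errors of order $1/\sqrt{\log n}$ in every coordinate, where a scalar stochasticity can require $\exp(cn/\log n)$ total noise.
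\end{abstract}

\tableofcontents

\section{Introduction}

A score-based diffusion model can be sampled with any member of a family of reverse-time equations, indexed by a stochasticity parameter $\gamma\geq0$ \cite{song,karras}. All members generate the same distribution when the score and the prior are exact. With a learned score they do not, and $\gamma$ is tuned for each trained model.

Schaeffer, Rosa and Valle \cite{srv} studied this choice through the Kullback--Leibler (KL) divergences between the generated and the target distributions. They showed that $\gamma$ multiplies both a term that dissipates accumulated error and a term that injects the current score error. They posed the choice of $\gamma(t)$ as an optimal control problem, and solved it for a Gaussian example, where the optimum has at most one switch. They described the general problem as typically intractable. From experiments, they conjectured that noise is best placed in a window close to, but not at, the end of sampling.

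In this work we study the control problem for arbitrary data and nonlinear score errors. The answer depends on whether $\gamma$ is allowed to observe the sample.

We use the forward process $X_t=X_0+W_t$ in $\R^n$, with densities $p_t$. Any forward SDE $dX_t=a(t)X_t\,dt+g(t)\,dW_t$ with $g>0$ reduces to this one by a rescaling of space and time that leaves $\gamma$ unchanged. Sampling starts from $\N(0,TI)$ at noise level $T$ and stops at a level $\delta>0$, so the target is $p_\delta$. Given a model $s(x,t)=\nabla\log p_t(x)+\epsilon_t(x)$, the sampler is
\begin{equation}\label{sampler}
 d\tilde X=\tfrac12(1+\gamma)\,s(\tilde X,t)\,d\tau+\sqrt\gamma\,dW_\tau,\qquad t=T-\tau .
\end{equation}
We write $\tilde X_t$ and $\tilde p_t$ for its state and law at noise level $t$. The model stays frozen, no term is added to \eqref{sampler}, and no sample is discarded or reweighted. We compare three classes of controls:
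\begin{enumerate}[label={(C\arabic*)}]
 \item \emph{schedules}, which are deterministic functions $\gamma(t)$;
 \item \emph{scalar policies}, where $\gamma$ may depend on the trajectory so far and on independent randomness;
 \item \emph{coordinatewise policies}, where coordinate $i$ follows \eqref{sampler} with its own $\gamma_i$.
\end{enumerate}
The quality of the model is measured by
\begin{equation}\label{loss}
 \Loss=\frac12\int_\delta^T E_{p_t}|\epsilon_t|^2\,dt+\Pri,\qquad
 \Pri=\frac{E|X_0|^2}{2T}+\frac n2\log\frac{T}{T-\delta}.
\end{equation}
The first term is the likelihood-weighted score-matching loss. The second accounts for the prior and vanishes as $T\to\infty$. The standard guarantee for $\gamma\equiv1$ is $\TV(\tilde p_\delta,p_\delta)\le\sqrt{\Loss/2}$.

In Section \ref{sec:exact}, we show that the optimal value over (C2) is zero. Theorem \ref{thm:switch} gives $\tilde p_\delta=p_\delta$ for every smooth confining model, however inaccurate. The policy injects noise on one interval $[S_{\min},S_{\max}]$ with $S_{\min}>\delta$, and only $S_{\min}$ depends on the trajectory. Thus the window of \cite{srv} is optimal for all such models, once each sample may close it at its own time. Theorem \ref{thm:feedback} gives a solution in closed form. If $\pi_t$ is the equilibrium density of the Langevin dynamics with drift $s(\cdot,t)$, and $p_t<c(t)\pi_t$, then
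\begin{equation}\label{intro feedback}
 1+\gamma(x,t)=c(t)\,\frac{\pi_t(x)}{p_t(x)}
\end{equation}
cancels the score error at every noise level.

These policies may need large values of $\gamma$. In Section \ref{sec:band}, we restrict $\gamma$ to $[1-r,1+r]$. Theorem \ref{thm:band} shows that some scalar policy in this band achieves
\[
 \TV(\tilde p_\delta,p_\delta)\le 3\Loss/r ,
\]
with no functional inequality or smoothness assumption on the data. The error is exponentially small if the score error is uniformly bounded. For finitely many test statistics, a policy can be obtained from the model and a validation sample, without the true score.

When every coordinate has a small error, $\Loss$ is proportional to $n$ and this bound gives no information. Section \ref{sec:coord} treats that regime with (C3). If each coordinate of the noise prediction is off by at most $\eta$, Theorem \ref{thm:coord} multiplies the usual bound $n\eta^2\log(T/\delta)$ on the score contribution to the KL divergence by $e^{-r^2/(50\eta^2)}$.

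Finally, Section \ref{sec:examples} uses Gaussian models to separate the three classes. It shows that Theorem \ref{thm:band} has the optimal order, that scalar policies need exponentially much noise in the setting of Theorem \ref{thm:coord}, and that optimization over (C1) is NP-hard.

Like the optimal control in \cite{srv}, our policies depend on the data distribution. The results determine what tuning can achieve in continuous time. They do not give an efficient tuning algorithm or a discretization analysis.

\subsection{Related work}

For schedules, \cite{cao} compares the ODE with the limit $\gamma\to\infty$ to leading order in the score error, and \cite{cve} finds the schedule that minimizes the KL divergence on path space. In \cite{bz}, formal Pontryagin conditions are derived for noise scheduling with a frozen model; that paper also points to earlier work on state-dependent noise for linear rewards. For $\gamma\equiv1$, \cite{gmrr} bounds the total variation error under a Poincar\'e inequality by a term linear in the score error plus a quadratic term. It also shows that no method given only the model can avoid a linear term. Theorem \ref{thm:band} shows that fitting the noise to the data removes that term, for all data distributions.

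Density ratios have been used to correct diffusion models by adding a gradient to the drift \cite{kim} and by rejecting transitions \cite{na}. Guidance from finite differences is studied in \cite{zhu}. Our scalar results are analogues of exact and approximate rejection sampling \cite{harsha,bp}, carried out inside \eqref{sampler}. The coordinatewise results hold where rejection of complete samples has exponential cost.

Several ingredients are known. A time change divides the invariant density of a diffusion by its speed, a fact used for sampling in \cite{ery,bv}. Equivalently, position-dependent Langevin dynamics needs a divergence term \cite{mcf}; in \eqref{intro feedback}, the score error plays the role of that term. Feedback control of the temperature appears in \cite{gxz}. The proof of Theorem \ref{thm:switch} uses the filling scheme of \cite{rost,harsha}, and convex duality for controlled diffusion coefficients is developed in \cite{tt}.

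To our knowledge, the exact corrections at finite horizon, the sharp law under an $L^2$ score error, and the separations between (C1), (C2) and (C3) are new.

\section{Background}

We assume throughout that $E|X_0|^2<\infty$, and that $s$ is continuous on $\R^n\times[\delta,T]$, locally Lipschitz in $x$, and of linear growth. We write $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$, $\mu(f)=\int f\,d\mu$ and $\TV(\mu,\nu)=\sup_{0\le f\le1}|\mu(f)-\nu(f)|$.

A policy is a nonnegative progressively measurable process, almost surely integrable in time, together with a weak solution of \eqref{sampler}. A policy may be drawn at random before sampling. Hence the output laws of the policies with values in a given interval form a convex set.

To treat (C2) and (C3) together, partition the coordinates into blocks $B$. A \emph{feedback} is a family of positive continuous functions $\gamma_B(x,t)$. For a locally bounded measurable field $b$, consider
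\begin{equation}\label{block}
 d\tilde X^B=\tfrac12(1+\gamma_B)\,b_B\,d\tau+\sqrt{\gamma_B}\,dW^B_\tau ,
\end{equation}
and set $L^*_{b,B}m=\Delta_Bm-\nabla_B\cdot(b_Bm)$. We omit $B$ when there is one block. The next two lemmas are proved in Appendix \ref{app:background}.

\subsection{Reverse-time formula}

\begin{lemma}\label{lem:reverse}
Let $(\nu_t)_{\delta\le t\le T}$ be probability densities evolving by the heat flow $\partial_t\nu=\frac12\Delta\nu$. Suppose that, for each block,
\begin{equation}\label{balance}
 L^*_{b,B}\big((1+\gamma_B)\nu_t\big)=0,\qquad
 \int_\delta^T\!\!\int(1+\gamma_B)(1+|b_B|)\,\nu_t\,dx\,dt<\infty,
\end{equation}
the first in the sense of distributions. Then \eqref{block}, started from $\nu_T$, has a non-exploding solution, unique in law, with marginals $\nu_t$.
\end{lemma}

For $b=\nabla\log\nu_t$ and $\gamma=\gamma(t)$, this is the usual reverse-time formula.

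\subsection{Change of measure}

\begin{lemma}\label{lem:girsanov}
In Lemma \ref{lem:reverse}, suppose also that $\frac12\le\gamma_B\le\frac32$. Run the same feedback with $s$ in place of $b$, from $\N(0,TI)$. The output $\tilde p_\delta$ has a density, and
\[
 H(\nu_\delta|\tilde p_\delta)\le H(\nu_T|\N(0,TI))+\frac9{16}\int_\delta^T E_{\nu_t}|s-b|^2\,dt .
\]
If both processes start from $\nu_T$, their path laws are equivalent, with density $Z=\exp(M-\frac12\langle M\rangle)$ for a continuous local martingale $M$ satisfying $\langle M\rangle\le\frac98\int_\delta^T|s-b|^2\,dt$.
\end{lemma}

\section{State-dependent stochasticity}

\subsection{Exact score functions}

With the exact score and prior, a schedule has no effect on the output. A feedback can produce any bounded continuous reweighting of the target.

\begin{proposition}\label{prop:steer}
Let $\rho$ be continuous, with $0<\rho<c$ and $p_\delta(\rho)=1$. Define
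\[
 \rho_t(x)=E[\rho(X_\delta)\mid X_t=x],\qquad \nu_t=\rho_tp_t,\qquad 1+\gamma=c/\rho_t .
\]
Then $\nu$ and $\gamma$ satisfy the hypotheses of Lemma \ref{lem:reverse} with $b=\nabla\log p_t$. In particular, the exact-score sampler started from $\nu_T$ generates $\rho p_\delta$.
\end{proposition}

\begin{proof}
We have $\nu_t=(\rho p_\delta)*\N(0,(t-\delta)I)$, so $\nu$ follows the heat flow and $\gamma$ is continuous and positive. Moreover $(1+\gamma)\nu_t=cp_t$, which is annihilated by $L_b^*$. Integrability follows from $E_{p_t}|\nabla\log p_t|^2\le n/t$.
\end{proof}

\begin{remark}
Let $h_t(x)\in(0,1)$ be the posterior probability that $X_0$ belongs to a given class. Then $\gamma=(1-h_t)/h_t$ makes the unconditional sampler follow the class-conditional marginals. No gradient of $h_t$ is used.
\end{remark}

\subsection{Approximate score functions}\label{sec:exact}

We call the model \emph{confining} if $x\cdot s(x,t)\le K-\lambda|x|^2$ for some $K,\lambda>0$. This holds whenever the denoiser $x+ts(x,t)$ is bounded.

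\begin{theorem}\label{thm:switch}
Let $s$ be confining, with $\nabla_xs$ continuous. Fix $S_{\max}\in(\delta,T]$ and a continuous function $\bar\gamma:(\delta,S_{\max}]\to[1,\infty)$ with
\[
 \lim_{t\downarrow\delta}\bar\gamma(t)=\infty,\qquad\int_\delta^{S_{\max}}\bar\gamma(t)\,dt=\infty .
\]
For every data distribution there is a randomized stopping level $S_{\min}$, almost surely in $(\delta,S_{\max})$, such that the policy $\gamma=\bar\gamma\,\mathbf 1_{[S_{\min},S_{\max}]}$ generates exactly $p_\delta$. In particular, both KL divergences vanish.
\end{theorem}

\begin{proof}
Let $\Psi_t$ be the flow of \eqref{sampler} with $\gamma=0$, from level $t$ to level $\delta$. Lemma \ref{lem:mixing} in Appendix \ref{app:mixing} provides a positive density $\pi$ with the following property. If the sampler starts from any law at any level in $(\delta,S_{\max}]$ and uses $\bar\gamma$, then $\Psi_t(\tilde X_t)$ has a density that tends to $\pi$ in $L^1$ as $t\downarrow\delta$.

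We construct levels $S_{\max}=t_0>t_1>\cdots$ at which a trajectory may switch to the ODE. Let $d_k$ be the part of the target not yet produced before step $k$, and let $m_k=\int d_k$. This is also the probability of not having switched. Initially $d_1=p_\delta$.

Given $d_k$, evolve the remaining trajectories with $\bar\gamma$. Choose $t_k\in(\delta,t_{k-1})$ such that the subprobability density $\beta_k$ of $\Psi_{t_k}(\tilde X_{t_k})$ on these trajectories satisfies $\|\beta_k-m_k\pi\|_1\le1/k$. At level $t_k$, switch with probability $\min\{1,d_k/\beta_k\}$, evaluated at $\Psi_{t_k}(\tilde X_{t_k})$. The trajectories that switch contribute $\min\{d_k,\beta_k\}$ to the output, so we set
\[
 d_{k+1}=d_k-\min\{d_k,\beta_k\}.
\]

The functions $d_k$ decrease to a limit $d\geq0$ of mass $m=\lim m_k$. Since $d_k\to d$ and $\beta_k\to m\pi$ in $L^1$,
\[
 0=\lim_{k\to\infty}(m_k-m_{k+1})=\int\min\{d,m\pi\}\,dx .
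\]
As $\pi>0$, this forces $m=0$. Almost every trajectory therefore switches at some level $t_k$, which we call $S_{\min}$. The output density is $\sum_k(d_k-d_{k+1})=p_\delta$.
\end{proof}

Each trajectory in Theorem \ref{thm:switch} receives a finite amount of noise, but the construction does not bound its mean. The next result gives an explicit control and its exact cost. Write $p_t^B(x)=p_t(x_B\mid x_{B^c})$ for the conditional density of a block.

\begin{theorem}\label{thm:feedback}
For each block $B$, let $\pi_t^B(x)$ be positive and continuous in $(x,t)$. Assume that, for fixed $(x_{B^c},t)$, it is a probability density in $x_B$ with $L^*_{s,B}\pi_t^B=0$. Let $c_B(x_{B^c},t)$ be continuous, with $c_B\pi_t^B>p_t^B$, and set
\begin{equation}\label{feedback}
 1+\gamma_B=c_B\,\pi_t^B/p_t^B .
\end{equation}
Assume that $\int_\delta^TE_{p_t}[(1+\gamma_B)(1+|s_B|)]\,dt<\infty$. Then the sampler with model $s$, started from $p_T$, has marginals $p_t$, and
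\begin{equation}\label{cost}
 E_{p_t}[1+\gamma_B]=E_{p_t}[c_B].
\end{equation}
From any other initial density $\tilde p_T$, both $H(\tilde p_t|p_t)$ and $H(p_t|\tilde p_t)$ are nonincreasing along sampling.
\end{theorem}

\begin{proof}
We have $(1+\gamma_B)p_t=c_B(x_{B^c},t)\,p_t(x_{B^c})\,\pi_t^B$. The operator $L^*_{s,B}$ differentiates only in $x_B$, so it annihilates this function. Lemma \ref{lem:reverse} applies with $b=s$ and $\nu=p$, and integration in $x$ gives \eqref{cost}.

Since $p_T>0$, the process does not explode from almost every starting point. Its transition kernels carry both $p_t$ and $\tilde p_t$ along sampling, so the last claim is the data processing inequality.
\end{proof}

The model need not be conservative. For a single coordinate, $\pi^i_t$ is proportional to $\exp\int_0^{x_i}s_i\,dx_i$ whenever this is integrable. The cost \eqref{cost} then involves only one-dimensional conditional densities, and it can stay bounded even if the model contains no information about the data.

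\begin{corollary}\label{cor:cube}
Let $s_i(x,t)=(\tanh(x_i/t)-x_i)/t$. For every $n$ and every data distribution on $\{-1,1\}^n$, there is a coordinatewise feedback with $E_{p_t}[\gamma_i]=1$ for which the sampler started from $p_T$ has marginals $p_t$.
\end{corollary}

\begin{proof}
Let $\varphi_\pm$ be the densities of $\N(\pm1,t)$. Then $\pi^i_t=(\varphi_++\varphi_-)/2$, while $p^i_t$ is a convex combination of $\varphi_+$ and $\varphi_-$. Take $c_i=2$ in Theorem \ref{thm:feedback}. Integrability holds because $E_{p_t}[(1+\gamma_i)|s_i|]=2\int|s_i|\pi_t^i\,dx_i\le2/\sqrt t$.
\end{proof}

\begin{remark}
The following formal computation, which is not used below, relates Theorem \ref{thm:feedback} to the instantaneous rule of \cite[Section 3.2.1]{srv}. Put $h=\tilde p_t/p_t$ and $L=\Delta+s\cdot\nabla$. The part of $\frac d{d\tau}H(\tilde p_t|p_t)$ that depends on a scalar $\gamma$ is $\frac12\int\gamma\,(L\log h)\,\tilde p_t$. A schedule sees only the mean of $L\log h$, which is the switching function in that rule. Under \eqref{feedback}, the whole derivative equals $-\frac12\int\gamma|\nabla\log h|^2\tilde p_t$, as it does for exact scores.
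\end{remark}

\subsection{Stochasticity in a narrow band}\label{sec:band}

We now drop the assumptions of confinement and of a bounded density ratio, and keep $\gamma$ close to $1$. Only the final distribution is corrected.

\begin{theorem}\label{thm:band}
Let $0<r\le\frac12$. For any data distribution and any model, each of the following is achieved by a scalar policy with values in $[1-r,1+r]$. The policy draws one of finitely many feedbacks at random before sampling.
\begin{enumerate}[(a)]
 \item $\TV(\tilde p_\delta,p_\delta)\le3\Loss/r$.
 \item If $\Loss_\infty=\frac12\int_\delta^T\sup_x|\epsilon_t(x)|^2dt$ is finite and positive, then
 \[
 \TV(\tilde p_\delta,p_\delta)\le3\exp\Big(-\frac{r^2}{41\Loss_\infty}\Big)+\sqrt\Pri .
 \]
 \item For a given finite Borel partition $(A_j)$ with $p_\delta(A_j)>18\Loss/r^2$ for all $j$, we have $\tilde p_\delta(A_j)=p_\delta(A_j)$ for all $j$.
\end{enumerate}
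\end{theorem}

The idea is to treat one test function at a time. Proposition \ref{prop:steer} moves mass toward its large values. The score error can undo this only where it changes the density by a relative amount of order $r$. Convex duality then combines these separate controls into one.

\begin{proof}
Write $p=p_\delta$ and $\kappa=r/(2+r)$.

\textbf{1) A family of feedbacks.}
Let $\chi$ be continuous, with $|\chi|\le1$ and $p(\chi)=0$. Apply Proposition \ref{prop:steer} with $\rho=1+\frac r2\chi$ and $c=2(1-r^2/4)$. The resulting feedback takes values in $[1-r,1+r]$. Let $\tilde p^\chi$ be its output when run with the model $s$, and put $\nu=\rho p$.

The constant $\Pri$ is the mean of $H(\N(x,(T-\delta)I)|\N(0,TI))$ under $p$. Since $\rho\le\frac54$, convexity gives $H(\nu_T|\N(0,TI))\le\frac54\Pri$. Also $\nu_t\le\frac54p_t$. By Lemma \ref{lem:girsanov},
\begin{equation}\label{uniform KL}
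 H(\nu|\tilde p^\chi)\le\tfrac32\Loss\qquad\text{for every }\chi .
\end{equation}

\textbf{2) One test function.}
Let $f:\R^n\to[0,1]$ be measurable, with median $m$ under $p$, and let $\zeta>0$. The function $\operatorname{sign}(f-m)$ can be redefined on $\{f=m\}$, with a value in $[-1,1]$, so that it has mean zero. Approximate it in $L^1(p)$ by a continuous $\chi'$ with $|\chi'|\le1$, and set $\chi=(\chi'-p(\chi'))/(1+|p(\chi')|)$. In this way we can arrange that $\int(f-m)\chi p\geq\int|f-m|p-\zeta$.

For any probability density $\mu$ we have $\mu-p=(\mu-\nu)+\frac r2\chi p$. Hence
\begin{equation}\label{one test}
 \mu(f)-p(f)\geq\int(f-m)(\mu-\nu)+\frac r2\int|f-m|\,p-\zeta .
\end{equation}
Using $\frac r2p\geq\kappa\nu$ and $|f-m|\le1$, we obtain
\begin{equation}\label{excess}
 p(f)-\mu(f)\le\int\big(|\mu-\nu|-\kappa\nu\big)_+\,dx+\zeta .
\end{equation}

\textbf{3) An elementary inequality.}
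For all $z,k>0$,
\begin{equation}\label{elementary}
 |z-1|\le k+\Big(1+\frac1{2k}\Big)(z-1-\log z).
\end{equation}
Indeed, with $C=1+1/(2k)$, the maxima of $\pm(z-1)-C(z-1-\log z)$ are $C\log(1+2k)-1$ and $1-C\log(1+1/C)$. Both are at most $k$, because $(1+x)\log(1+x)\le x+x^2/2$ and $\log(1+x)\geq x-x^2/2$ for $x\geq0$.

Take $z=\tilde p^\chi/\nu$ and $k=\kappa$, and note that $1+1/(2\kappa)\le7/(4r)$. Then \eqref{uniform KL} and \eqref{excess} give
\begin{equation}\label{response}
 \inf_\chi\,\big[p(f)-\tilde p^\chi(f)\big]\le\frac{21\Loss}{8r}.
\end{equation}

\textbf{4) Duality.}
Let $\mathcal K\subset L^1(\R^n)$ be the convex hull of the densities $\tilde p^\chi$. Each of its elements is generated by a policy of the stated form. By the Hahn--Banach theorem,
\begin{equation}\label{duality}
 \inf_{\mu\in\mathcal K}\TV(\mu,p)=\sup_{0\le f\le1}\ \inf_\chi\,\big[p(f)-\tilde p^\chi(f)\big].
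\end{equation}
Together with \eqref{response} and $21/8<3$, this proves (a).

\textbf{5) Bounded errors.}
Let $\mu$ be the output of the same feedback and model, started from $\nu_T$. Pinsker's inequality gives $\TV(\mu,\tilde p^\chi)\le\sqrt{5\Pri/8}$. The ratio $\mu/\nu$ is a conditional expectation of the density $Z$ in Lemma \ref{lem:girsanov}, and $\langle M\rangle\le v:=\frac94\Loss_\infty$. Put $a=r/3$, so that $e^a\le1+\kappa$ and $1-\kappa\le e^{-a}$. By Jensen's inequality,
\[
 \int\big(|\mu-\nu|-\kappa\nu\big)_+\le E\big[Z\,\mathbf 1_{\{\log Z>a\}}\big]+P(-\log Z>a).
\]
Under one of the two path laws, each term is the probability of an event $\{N+\frac12\langle N\rangle>a\}$, where $N$ is a continuous martingale with $\langle N\rangle\le v$. The exponential Markov inequality with parameter $a/v$ bounds each by $\exp(a/2-a^2/(2v))$. Since $2e^{a/2}<3$ and $a^2/(2v)=r^2/(40.5\Loss_\infty)$, part (b) follows from \eqref{excess} and \eqref{duality}.

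\textbf{6) Partitions.}
Integrate \eqref{elementary} against $\nu$ over $A_j$, with $k=\kappa/2$. For every $\chi$, this gives
\[
 |\tilde p^\chi(A_j)-\nu(A_j)|\le\frac r4\,p(A_j)+\frac{9\Loss}{2r}<\frac r2\,p(A_j).
\]
Let $f$ be constant on each cell but not constant. Then \eqref{one test}, with $\zeta$ small, gives a $\chi$ with $\tilde p^\chi(f)>p(f)$. Hence no hyperplane in the simplex separates the vector $(p(A_j))_j$, even weakly, from the convex set $\{(\mu(A_j))_j:\mu\in\mathcal K\}$. The vector therefore belongs to this set, which proves (c).
\end{proof}

The feedbacks in the proof involve the true posterior. They only certify that good policies exist, and a search for one does not need them.

\begin{corollary}\label{cor:samples}
Let $f_1,\dots,f_J:\R^n\to[0,1]$ be a family of tests closed under $f\mapsto1-f$. Let $a_j$ be estimates with $|a_j-p_\delta(f_j)|\le\zeta$. For $k=1,\dots,K$, where $K\geq2\zeta^{-2}\log J$, define probability weights
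\[
 w_j^k\propto\exp\Big(\zeta\sum_{l<k}\big(a_j-\mu_l(f_j)\big)\Big).
\]
Here $\mu_k$ is the output of a scalar policy in $[1-r,1+r]$ that maximizes the mean of $\sum_jw_j^kf_j$ to within $\zeta$. Drawing one of these $K$ policies uniformly gives
\[
 \max_j|\tilde p_\delta(f_j)-p_\delta(f_j)|\le3\Loss/r+4\zeta .
\]
\end{corollary}

\begin{proof}
Put $g_j^k=a_j-\mu_k(f_j)$, where we may assume $a_j\in[0,1]$. By Theorem \ref{thm:band}(a), $\sum_jw_j^kg_j^k\le3\Loss/r+2\zeta$. For payoffs in $[-1,1]$, the multiplicative weights bound \cite[Theorem 2.2]{cbl} reads
\[
 \max_j\frac1K\sum_kg_j^k\le\frac1K\sum_{k,j}w_j^kg_j^k+\frac{\log J}{\zeta K}+\frac\zeta2 .
\]
Replace $a_j$ by $p_\delta(f_j)$, and use the symmetry of the family.
\end{proof}

The estimates $a_j$ are available with high probability from $O(\zeta^{-2}\log J)$ validation samples. Each maximization is a standard stochastic control problem involving only the model.

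\subsection{One stochasticity per coordinate}\label{sec:coord}

For single coordinates, \eqref{feedback} makes $1+\gamma_i$ proportional to the exponential of
\[
 \Phi_i(x,t)=\int_0^{x_i}\epsilon_{t,i}(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_n)\,dy .
\]
This is small when one coordinate of the error is small, whatever the total loss. Truncating it gives a control in the same band as before.

\begin{theorem}\label{thm:coord}
Let $0<r\le\frac12$, let $\phi_i$ be $\Phi_i$ clipped to $[-2r/5,2r/5]$, and set $\gamma_i=2e^{\phi_i}-1$. Then $\gamma_i\in[1-r,1+r]$, and for any data distribution and any model,
\begin{equation}\label{coord general}
 H(p_\delta|\tilde p_\delta)\le\frac{E|X_0|^2}{2T}+\frac9{16}\sum_{i=1}^n\int_\delta^TE_{p_t}\big[\epsilon_{t,i}^2\,\mathbf 1_{\{|\Phi_i|\geq2r/5\}}\big]\,dt .
\end{equation}
In particular, suppose that the data lie in $[-1,1]^n$, that $\sqrt t\,|\epsilon_{t,i}(x)|\le\eta$ for all $i,x,t$, and that $\sqrt\delta\geq5\eta/r$. Then
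\begin{equation}\label{coord uniform}
 H(p_\delta|\tilde p_\delta)\le\frac n{2T}+n\eta^2\log\frac T\delta\,\exp\Big(-\frac{r^2}{50\eta^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The range of $\gamma_i$ follows from $\log(1+r/2)\geq2r/5$. Define
\[
 b_i=\partial_i\log p_t+\epsilon_{t,i}\,\mathbf 1_{\{|\Phi_i|<2r/5\}} .
\]
Then $\partial_i((1+\gamma_i)p_t)=b_i(1+\gamma_i)p_t$ in the sense of distributions. Also $|b_i|\le|\partial_i\log p_t|+|s_i|$ is integrable under $p_t\,dx\,dt$. Thus \eqref{balance} holds with $\nu=p$. Since $H(p_T|\N(0,TI))\le E|X_0|^2/(2T)$, Lemma \ref{lem:girsanov} gives \eqref{coord general}.

Under the additional hypotheses, write $X_t^i=X_0^i+\sqrt t\,G$ with $G\sim\N(0,1)$. Then
\[
 |\Phi_i(X_t,t)|\le\eta|X_t^i|/\sqrt t\le r/5+\eta|G| .
\]
The event in \eqref{coord general} therefore has probability at most $e^{-r^2/(50\eta^2)}$, and \eqref{coord uniform} follows.
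\end{proof}

For example, with $\delta=1$, $T=n^2$ and $\eta=r/(10\sqrt{\log n})$, the bound \eqref{coord uniform} tends to zero. The loss $\Loss$ may still be of order $n$.

\section{Fully analytical examples}\label{sec:examples}

\subsection{A linear perturbation of the score}

We first return to the example of \cite[Section 5]{srv}. The data law is $\N(\mu_0,\sigma_0^2)$ and the model is $s=-(x-\mu_\theta)/(\alpha\sigma_t^2)$, where $\sigma_t^2=\sigma_0^2+t$. Take $\alpha>1$ and the exact prior. Under a schedule, the generated variance $V$ satisfies
\[
 \frac d{d\tau}(V-\sigma_t^2)=(1+\gamma)\Big(1-\frac V{\alpha\sigma_t^2}\Big).
\]
The right-hand side is positive whenever $V\le\sigma_t^2$, so every schedule overestimates the final variance.

Here $\pi_t=\N(\mu_\theta,\alpha\sigma_t^2)$. By Theorem \ref{thm:feedback}, all the marginals are exact under
\[
 1+\gamma(x,t)=k\exp\Big(\frac{\alpha-1}{2\alpha\sigma_t^2}(x-x_*)^2\Big),\qquad x_*=\frac{\alpha\mu_0-\mu_\theta}{\alpha-1},
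\]
for any $k>1$. When $\mu_\theta=\mu_0$, the mean of $1+\gamma$ is $k\sqrt\alpha$. For $n$ independent copies, it is $k\alpha^{n/2}$ with a scalar feedback and remains $k\sqrt\alpha$ with a coordinatewise one.

\subsection{Lower bounds for scalar policies}

For the model $s=-x/t$ and any scalar policy, the projection $Y$ of $\tilde X_t/\sqrt t$ on a unit vector starts from $\N(0,1)$ and satisfies
\begin{equation}\label{ou}
 dY=-\frac\gamma{2t}Y\,d\tau+\sqrt{\gamma/t}\;dW_\tau .
\end{equation}
Under any schedule, $Y$ remains standard Gaussian. Take $n=\delta=1$, data concentrated at $\sqrt\ell\le1$, and $T$ large. Then $\Loss\le\ell$, and every schedule has total variation error at least $\sqrt\ell/3$. So schedules cannot improve the order $\sqrt\Loss$. Policies cannot improve the order in Theorem \ref{thm:band}.

\begin{theorem}\label{thm:lower}
Let $0<r\le1/16$ and $0<\ell\le1$. There are data in $\R^2$, a linear model and a horizon $T$, with $\delta=1$ and $\Loss\le\ell$, such that every scalar policy in $[1-r,1+r]$ has
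\[
 \TV(\tilde p_\delta,p_\delta)\geq\tfrac1{128}\min\{\sqrt\ell,\ \ell/r\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The next result shows that Theorem \ref{thm:coord} has no scalar counterpart of moderate cost.

\begin{proposition}\label{prop:scalar}
Let $\eta\sqrt\delta\le1$, let the data be concentrated at $\eta\sqrt\delta\,(1,\dots,1)$, and let $s=-x/t$. Then $\sqrt t\,|\epsilon_{t,i}|\le\eta$, and every scalar policy satisfies
\[
 \TV(\tilde p_\delta,p_\delta)\geq1-(2+D)\,e^{-\eta^2n/16},\qquad D=E\int_\delta^T\gamma\,\frac{dt}t .
\]
\end{proposition}

\begin{proof}
Each coordinate of the error equals $-\eta\sqrt\delta/t$. Use \eqref{ou} in the direction $(1,\dots,1)$. The function $V(y)=e^{y^2/4}$ satisfies $V''-yV'\le\frac12$. By It\^o's formula, localization and Fatou's lemma, $EV(Y_\delta)\le\sqrt2+D/4$. The event $\{Y_\delta\geq\eta\sqrt n/2\}$ thus has probability at most $(\sqrt2+D/4)e^{-\eta^2n/16}$. Under the target, the same projection has law $\N(\eta\sqrt n,1)$, and the event has probability at least $1-\frac12e^{-\eta^2n/8}$.
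\end{proof}

\subsection{Optimal schedules}

\begin{theorem}\label{thm:hard}
Let $\delta=1$ and $T=e$. Consider Gaussian targets in $\R^n$ and models that are affine in $x$ and piecewise smooth in $t$. It is NP-hard to decide whether the minimum of either KL divergence over schedules $0\le\gamma(t)\le1$ is zero or at least $1/(72n^2)$.
\end{theorem}

\begin{proof}
We reduce from exact cover by 3-sets \cite{gj}. An instance is a matrix $A\in\{0,1\}^{3k\times N}$, with $k\le N$ and three ones in each column. The question is whether $Ay=\mathbf 1$ for some $y\in\{0,1\}^N$. Any solution has $\sum_jy_j=k$.

Divide the range $[0,1]$ of $\log t$ into $N$ equal intervals. Let $y_j\in[0,1]$ be the mean of $\gamma$ over interval $j$, with respect to $d\log t$. Given $\omega\in\R^N$, consider in the plane $\mathbb C$ the model
\[
 s(z,t)=-(1-2\mathrm iN\omega_j)\,(z-1)/t\qquad\text{on interval }j .
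\]
The sampler is linear, so these jumps in $t$ cause no difficulty. For every schedule its covariance is $tI$, and its final mean is
\[
 1-\exp\Big(-\frac12-\frac1{2N}\sum_jy_j+\mathrm i\sum_j\omega_j(1+y_j)\Big).
\]
Given also $\beta\in\R$, place the data at the point $1-\exp(-\frac12-\frac k{2N}+\mathrm i\sum_j\omega_j+\mathrm i\beta)$. The two exponentials have modulus at least $e^{-1}$, and their phases differ by $\theta=\omega\cdot y-\beta$.

Take the product of $N+3k$ such planes. For each column $j$, use $\omega=2\pi e_j$ and $\beta=0$. For each row $A_l$, use $\omega=A_l/N$ and $\beta=1/N$. All coefficients can be computed to any required precision in polynomial time. Both KL divergences equal half the squared distance between the means, so an exact cover gives the value zero.

Conversely, suppose that every phase difference is within $1/(2N)$ of $2\pi\mathbb Z$. Then each $y_j$ is within $1/(4\pi N)$ of some $\hat y_j\in\{0,1\}$. In the row planes $|\theta|\le1$, so $|A_ly-1|\le\frac12$. Hence $|A_l\hat y-1|<1$ for all $l$, and $\hat y$ is an exact cover. If there is no cover, the means therefore differ in some plane by at least $2e^{-1}\sin(1/(4N))\geq1/(6N)$.
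\end{proof}

\begin{remark}
A single plane shows that no rule on the position of the noise holds for all models. Given any $y^*\in\{0,1\}^N$, take $\omega_j=(2y_j^*-1)/N$ and place the data at the mean generated by $y^*$. The phase ranges over an interval of length $1$ and is maximal only at $y^*$. So this on--off pattern is the unique optimal schedule. The conjecture in \cite{srv} concerns trained networks, and a proof of it for schedules would have to use a property of training.
\end{remark}

\section{Conclusions}

The trade-off between error correction and error amplification comes from using the same stochasticity for every sample. When $\gamma$ may observe the trajectory, the optimal error is zero for every smooth confining model (Theorem \ref{thm:switch}), and a ratio of densities gives an explicit solution when $p_t/\pi_t$ is bounded (Theorem \ref{thm:feedback}). Within a narrow band of half-width $r$ around the standard SDE, the best worst-case total variation error has order $\min\{\sqrt\Loss,\Loss/r\}$ (Theorems \ref{thm:band} and \ref{thm:lower}). Errors spread over many coordinates can be corrected within the same band by one stochasticity per coordinate (Theorem \ref{thm:coord}).

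Two questions remain open. We have not analyzed discretization, and we have no guarantee when the ratio in \eqref{feedback} is replaced by a classifier that is accurate only in its values.

\appendix
\section{Additional proofs}

\subsection{Section 2}\label{app:background}

\begin{proof}[Proof of Lemma \ref{lem:reverse}]
The Fokker--Planck equation of \eqref{block} is
\begin{align*}
 \partial_\tau m&=\frac12\sum_B\Big[\Delta_B(\gamma_Bm)-\nabla_B\cdot\big((1+\gamma_B)b_Bm\big)\Big]\\
 &=-\frac12\Delta m+\frac12\sum_BL^*_{b,B}\big((1+\gamma_B)m\big).
\end{align*}
By \eqref{balance}, $m=\nu_{T-\tau}$ is a weak solution.

We use the superposition principle \cite[Theorem 2.5]{trevisan}. It states that a weakly continuous probability solution, against which the drift and the diffusion matrix are integrable in space and time, is the family of marginals of a solution of the martingale problem. The second condition in \eqref{balance} gives this integrability.

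The diffusion matrix is continuous and positive definite, and the drift is locally bounded. The martingale problem is therefore well posed up to the exit time from any ball \cite[Chapters 7 and 10]{sv}. Since one solution does not explode, it is the only one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:girsanov}]
The process with field $s$ does not explode, by linear growth. The two processes have the same diffusion matrix, and their drifts differ by $\frac12(1+\gamma_B)(s_B-b_B)$. Apply Girsanov's theorem up to the exit times from balls. Since neither process explodes, their laws from a common initial density are equivalent, with
\[
 \langle M\rangle=\sum_B\int_\delta^T\frac{(1+\gamma_B)^2}{4\gamma_B}|s_B-b_B|^2\,dt .
\]
The coefficient is at most $9/8$ on $[\frac12,\frac32]$. If $E\langle M\rangle$ is finite under the process with field $b$, then $EM=0$ and the relative entropy of the path laws is $\frac12E\langle M\rangle$. The chain rule for the initial conditions and the data processing inequality give the bound. The output has a density because it is absolutely continuous with respect to $\nu_\delta$.
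\end{proof}

\subsection{Section 3}\label{app:mixing}

\begin{lemma}\label{lem:mixing}
Under the hypotheses of Theorem \ref{thm:switch}, the diffusion $dZ=\frac12s(Z,\delta)\,du+dW_u$ has a positive invariant density $\pi$. Start the sampler from any law at a level $t_0\in(\delta,S_{\max}]$ and use $\bar\gamma$. For $\delta<t<t_0$, the variable $\Psi_t(\tilde X_t)$ has a density, which tends to $\pi$ in $L^1$ as $t\downarrow\delta$.
\end{lemma}

\begin{proof}
The diffusion $Z$ is nondegenerate, and $1+|x|^2$ is a Lyapunov function for it. By \cite[Theorem 6.1]{mt}, its kernels $P_U$ satisfy
\[
 \TV(P_U(x,\cdot),\pi)\le C(1+|x|^2)e^{-cU}
\]
for an invariant probability $\pi$. By Girsanov's theorem, these kernels, and hence $\pi$, are equivalent to Lebesgue measure.

By dominated convergence, it suffices to start the sampler from a point. In the clock $u=\int_t^{t_0}\bar\gamma$, which ranges over $[0,\infty)$, it becomes
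\[
 dU_u=b_u(U_u)\,du+dW_u,\qquad b_u=\tfrac12\big(1+1/\bar\gamma(t(u))\big)\,s(\cdot,t(u)).
\]
Its law $\mu_u$ has a density for $u>0$. The drifts have uniform linear growth, satisfy $2x\cdot b_u\le2K-\lambda|x|^2$, and converge locally uniformly to $b_\infty=\frac12s(\cdot,\delta)$. It\^o's formula gives uniformly bounded fourth moments, so $\int|b_u-b_\infty|^2d\mu_u\to0$.

For fixed $v>0$, Girsanov's theorem now gives
\[
 H(\mu_{u+v}|\mu_uP_v)\le\frac12\int_u^{u+v}\!\!\int|b_w-b_\infty|^2\,d\mu_w\,dw\longrightarrow0 .
\]
Thus $\limsup_u\TV(\mu_u,\pi)\le C'e^{-cv}$ for every $v$, and $\mu_u\to\pi$ in $L^1$.

Finally, $\Psi_t$ is a $C^1$ diffeomorphism that tends to the identity in $C^1$ on compact sets. Its pushforward is an isometry of $L^1$ that converges to the identity on continuous compactly supported functions, and therefore on every $L^1$ function. This proves the claim.
\end{proof}

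\subsection{Section 4}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{1) The example.}
Put $a=\max\{16r,\sqrt\ell\}\le1$ and $w=\ell/a^2\le1$. Let $G\sim\N(0,1)$, and choose a Lipschitz function $\chi:\R\to[0,1]$ with $E\chi(G)=w$ and $E\chi(G)^2\geq0.99w$. For large $R$, set
\[
 X_0=(RG,\ a\chi(G)),\qquad s(x,t)=\Big(-\frac{x_1}{R^2+t},\ -\frac{x_2}t\Big),\qquad T=R^3 .
\]
The model is the exact score of the heat flow $q_t$ of the law of $(RG,0)$. The relative de Bruijn identity \cite{verdu} and convexity give
\[
 \frac12\int_1^TE_{p_t}|\epsilon_t|^2dt=H(p_1|q_1)-H(p_T|q_T)\le\frac{a^2}2E\chi(G)^2\le\frac\ell2 .
\]
Since $\Pri\to0$ as $R\to\infty$, we have $\Loss\le\ell$ for large $R$.

Consider the test function $F(x)=\chi(x_1/R)(\sin x_2-4r)$, whose oscillation is at most $2$. Using $\sin z\geq z\sin1$ on $[0,1]$ and $4r\le a/4$, we get
\begin{equation}\label{data side}
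 \lim_{R\to\infty}p_1(F)=E\Big[\chi(G)\big(e^{-1/2}\sin(a\chi(G))-4r\big)\Big]>\frac{aw}4 .
\end{equation}

\textbf{2) The second coordinate.}
Fix a policy, and let $\mathcal F$ be the history of the sampler down to noise level $R$. The process $Y_t=\tilde X_t^{(2)}/\sqrt t$ satisfies \eqref{ou}. Since $\gamma(1-Y^2)\le(1+r)-(1-r)Y^2$, It\^o's formula gives
\[
 EY_t^2\le2,\qquad E[Y_t^2\mid\mathcal F]\le2+Y_R^2\,(t/R)^{1/2}\quad\text{for }1\le t\le R .
\]

Let $u(x,t)=e^{-(t-1)/(2t)}\sin(x/t)$, which solves $\partial_tu=-\frac xtu'+\frac12u''$. Along the sampler, the drift of $u(\tilde X^{(2)}_t,t)$ is $\frac{\gamma-1}2(u''-\frac xtu')$. Its absolute value is at most $r|Y_t|\,t^{-3/2}$. Therefore
\begin{align*}
 E[\sin\tilde X_1^{(2)}\mid\mathcal F]
 &\le\frac{|Y_R|}{\sqrt R}+r\int_1^Rt^{-3/2}\Big(\sqrt2+|Y_R|(t/R)^{1/4}\Big)dt\\
 &\le4r+2|Y_R|\,R^{-1/4}.
\end{align*}

\textbf{3) The first coordinate.}
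The same moment estimate gives $E|\tilde X_t^{(1)}|^2\le2(R^2+t)$. From the SDE we then obtain $E|\tilde X_1^{(1)}-\tilde X_R^{(1)}|=O(\sqrt R)$. Replacing $\chi(\tilde X_1^{(1)}/R)$ by the $\mathcal F$-measurable variable $\chi(\tilde X_R^{(1)}/R)$ thus changes $\tilde p_1(F)$ by $O(R^{-1/2})$. By step 2, $\tilde p_1(F)\le O(R^{-1/4})$, uniformly over the policies.

Comparing with \eqref{data side}, for large $R$ every policy satisfies
\[
 \TV(\tilde p_1,p_1)\geq\frac{aw}8=\frac\ell{8a}\geq\frac1{128}\min\{\sqrt\ell,\ \ell/r\}.\qedhere
\]
\end{proof}

\end{document}
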